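# Sensitivity of the Pareto Frontier for Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametrized nonconvex programs with $n$ variables, $p$ objectives, and data of class $C^k$. The ordering cone has nonempty interior and the feasible sets are locally bounded. The active constraint gradients are independent in the variables and parameters jointly, which is automatic when the right-hand sides are perturbed. Let $K=\max_{1\le s\le p}s(n+2-s)$. If $k\ge K$, then for almost every parameter and at every minimal point, a single matrix accounts for all Lagrange multipliers of all decisions attaining that point. To first order, the epigraphical perturbation map moves there by translation, with this matrix as its velocity. At minimal points satisfying a bounded trade-off condition, the same holds for the perturbation map itself, which gives an exact formula for its contingent derivative. No convexity, uniqueness, or second-order condition is needed. For every $n\ge1$ and $p\ge2$, the number $K$ is best possible: with $C^{K-1}$ data, the formula can fail throughout an open set of parameters.

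**Key Words.** Multiobjective optimization, perturbation maps, contingent derivatives, Lagrange multipliers, envelope theorems, Sard's theorem.

## 1. Introduction

Consider the family of problems

$$P\text{-minimize } f(x,u),\qquad \text{subject to } g(x,u)\leqq 0,\quad x\in R^n, \tag{1}$$

where $u\in R^m$ is a parameter and $P\subset R^p$ is a pointed closed convex cone with nonempty interior. Let $Y(u)$ be the set of feasible objective values and $W(u)=\mathrm{Min}_PY(u)$ its set of minimal points. Under Lipschitz, domination, and proper minimality assumptions, Tanino (Ref. 1) proved the inclusion

$$\mathrm{Min}_P\,DY(\hat u,\hat y)(v)\subset DW(\hat u,\hat y)(v) \tag{2}$$

between contingent derivatives. He asked for a complete description of $DW$, for Lipschitz properties of $W$, and for finer results on programs such as (1).

The inclusion was developed further in Refs. 2 and 3. Equalities are known for convex problems (Ref. 4) and for semidifferentiable maps under a uniform efficiency condition (Refs. 5 and 6). These results impose regularity at the point under study. For instance, the recent formula of Bao and Cao for $DY$ (Ref. 6, Proposition 3.6) requires that $\nabla_xf$ send no nonzero linearized feasible direction into $-P$. Such a condition may fail somewhere on the frontier for every value of the parameter.

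In scalar optimization there is another approach: the envelope formula holds for almost every parameter, however degenerate the solutions are (Milgrom and Segal, Ref. 7). We seek the counterpart for a Pareto frontier. The difficulty is that one exceptional set of parameters must serve all points of the frontier. Applying Rademacher's theorem to a scalarization would discard the corners and junctions at which different decisions meet.

The answer is governed by the number

$$K=K(n,p)=\max_{1\le s\le p}s(n+2-s), \tag{3}$$

where $s$ is an integer. Suppose that the feasible sets are locally bounded, that the active constraint gradients with respect to $(x,u)$ are independent, and that the data are of class $C^K$. We prove that, for almost every $\hat u$ and *every* $\hat y\in W(\hat u)$, the Lagrange multipliers yield a matrix $\Lambda$ that is the velocity of $W+P$ at $(\hat u,\hat y)$. If the nominal set $Y(\hat u)$ satisfies a bounded trade-off condition near $\hat y$, then

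$$DW(\hat u,\hat y)(v)=\Lambda v+T_{W(\hat u)}(\hat y),\qquad\text{for all } v\in R^m, \tag{4}$$

where $T$ denotes the contingent cone. Thus first derivatives of the data determine the entire dependence on $v$, even where they do not determine the shape of the nominal frontier. If $Y(\hat u)$ is also derivable at $\hat y$, then (2) is an equality.

We also prove that $K$ is exact for all $n\ge1$ and $p\ge2$, and we find the sharp bound on the Hausdorff dimension of the exceptional set. On a fixed compact feasible set with independent active constraint gradients, one derivative suffices for one objective. Two objectives require exactly $2n$ derivatives, and $p\ge n/2+1$ objectives require exactly $\lfloor (n+2)^2/4\rfloor$.

The closest earlier results are of two kinds. For semialgebraic and other tame data, stratification gives projection formulas for subgradients, Sard theorems, and generic regularity of set-valued maps (Refs. 8–10). General $C^k$ data admit no such stratification. For smooth data, Sard's theorem gives generic constraint qualifications (Ref. 11) and controls the critical values of scalar minimum functions (Refs. 12 and 13). From the last two papers we take the idea of treating several minimizers at once. The new points are the common multiplier matrix, the count (3), and the matching counterexamples. The latter build on Whitney's example (Ref. 14) and on the device of adding Cantor sets of critical values (Ref. 15).

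Section 2 introduces the notion of differentiability that we use. Section 3 transfers it from $Y$ to $W$, and Section 4 derives it from multipliers. Section 5 proves the main theorem, and Section 6 proves its sharpness.

## 2. Differentiable Set-Valued Maps

Let $U\subset R^m$ be open, let $F$ be a set-valued map from $U$ to $R^p$, and let $\hat y\in F(\hat u)$. The closed unit ball is denoted by $B$.

The contingent cone $T_C(w)$ consists of the vectors $z$ such that $w+h_jz_j\in C$ for some $h_j\downarrow0$ and $z_j\to z$. The set $C$ is *derivable* at $w$ if, for each such $z$, the sequence $h_j\downarrow 0$ can be prescribed arbitrarily. The contingent derivative $DF(\hat u,\hat y)$ is the map whose graph is $T_{\operatorname{graph}F}(\hat u,\hat y)$.

The following is the linear case of a notion studied by Pang (Ref. 16).

**Definition 2.1.** Let $\Lambda$ be a $p\times m$ matrix. The map $F$ is *strictly differentiable at $(\hat u,\hat y)$ with velocity $\Lambda$* if, for every $\epsilon>0$, there are neighborhoods $N$ of $\hat u$ and $O$ of $\hat y$ such that

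$$(F(u)\cap O)+\Lambda(u'-u)\subset F(u')+\epsilon\|u'-u\|B,\qquad\text{for all } u,u'\in N. \tag{5}$$

It is *differentiable with velocity $\Lambda$* if this is required only when $u=\hat u$ or $u'=\hat u$.

In particular, differentiability gives local Lipschitz estimates in both directions between $F(u)$ and $F(\hat u)$.

**Proposition 2.1.** If $F$ is differentiable at $(\hat u,\hat y)$ with velocity $\Lambda$, then

$$DF(\hat u,\hat y)(v)=\Lambda v+T_{F(\hat u)}(\hat y),\qquad\text{for all }v. \tag{6}$$

**Proof.** Let $h_j\downarrow0$, $v_j\to v$, and $z_j\to z$. If $\hat y+h_jz_j\in F(\hat u+h_jv_j)$, then $\hat y+h_j(z_j-\Lambda v_j)$ is within $o(h_j)$ of $F(\hat u)$. If $\hat y+h_jz_j\in F(\hat u)$, then $\hat y+h_j(z_j+\Lambda v)$ is within $o(h_j)$ of $F(\hat u+h_jv)$. These facts give the two inclusions. □

A *regular normal* to $C$ at $w$ is a vector whose inner product with each element of $T_C(w)$ is nonpositive. A *limiting normal* is a limit of regular normals at points of $C$ tending to $w$.

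We use the Mordukhovich criterion (Ref. 17, Theorem 9.40). If the graph of $F$ is locally closed, then the infimum of the constants $\epsilon$ for which (5) holds with $\Lambda=0$, for some $N$ and $O$, equals

$$\sup\{\|\alpha\| \mid (\alpha,\beta)\text{ is a limiting normal to graph }F\text{ at }(\hat u,\hat y),\ \|\beta\|\le1\}.$$

**Proposition 2.2.** Let the graph of $F$ be locally closed. If $\alpha+\Lambda^T\beta=0$ for every limiting normal $(\alpha,\beta)$ to it at $(\hat u,\hat y)$, then $F$ is strictly differentiable there with velocity $\Lambda$.

**Proof.** The limiting normals to the graph of $u\mapsto F(u)-\Lambda u$ at the corresponding point are the vectors $(\alpha+\Lambda^T\beta,\beta)=(0,\beta)$. Apply the criterion to this map. □

## 3. Differentiability of the Perturbation Map

We write $a\leqq_Pb$ if $b-a\in P$. Fix $e$ with $e+B\subset P$, so that $\|z\|\le r$ implies $z\leqq_Pre$.

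In this section, $Y$ is any locally bounded map whose graph is closed in $U\times R^p$. We put $W(u)=\mathrm{Min}_PY(u)$ and fix $\hat y\in W(\hat u)$. Since each $Y(u)$ is compact,

$$Y(u)+P=W(u)+P. \tag{7}$$

**Lemma 3.1.** If $u_j\to\hat u$, $b_j\to\hat y$, $a_j\in Y(u_j)$, and $a_j\leqq_Pb_j$, then $a_j\to\hat y$.

**Proof.** The sequence $a_j$ is bounded, and its cluster points lie in $Y(\hat u)\cap(\hat y-P)=\{\hat y\}$. □

As in Ref. 1, $\hat y$ is *properly minimal* if the closed cone generated by $Y(\hat u)-\hat y$ meets $-P$ only at $0$. We also need a uniform version. For $b\in Y(\hat u)$, put

$$\delta(b)=\max\{t\ge0\mid b-te\in Y(\hat u)+P\}.$$

This is the height of $b$ above the boundary of $Y(\hat u)+P$. It vanishes on $W(\hat u)$ and tends to $0$ as $b\to\hat y$.

**Definition 3.1.** The point $\hat y$ is *uniformly properly minimal* if there is a constant $c$ such that

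$$\|a-b\|\le c\,[\operatorname{dist}(b-a,P)+\delta(b)],\qquad\text{for all }a,b\in Y(\hat u)\text{ near }\hat y. \tag{8}$$

This condition involves only the nominal set. It is similar in spirit to the containment conditions of Bednarczuk (Ref. 18). By the next lemma, it holds whenever the trade-offs along the boundary of $Y(\hat u)+P$ are bounded near $\hat y$.

**Lemma 3.2.** Write $\bar a=a-\delta(a)e$. If $\|\bar a-\bar b\|\le c'\operatorname{dist}(\bar b-\bar a,P)$ for some $c'$ and all $a,b\in Y(\hat u)$ near $\hat y$, then (8) holds.

**Proof.** Put $r=\operatorname{dist}(b-a,P)+\delta(b)\|e\|$. The identity

$$\bar b-\bar a=b-a+\delta(a)e-\delta(b)e$$

gives $\operatorname{dist}(\bar b-\bar a,P)\le r$, and hence $\|\bar a-\bar b\|\le c'r$. It then gives $\delta(a)\operatorname{dist}(-e,P)\le(1+c')r$. Since $-e\notin P$, each of $\|\bar a-\bar b\|$, $\delta(a)$, and $\delta(b)$ is at most a constant times $r$. □

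**Theorem 3.1.** Let $Y$ be strictly differentiable at $(\hat u,\hat y)$ with velocity $\Lambda$, and put $T=T_{Y(\hat u)}(\hat y)$. The following statements hold for all $v\in R^m$.

(i) The map $W+P$ is strictly differentiable at $(\hat u,\hat y)$ with velocity $\Lambda$, and

$$D(W+P)(\hat u,\hat y)(v)=\Lambda v+T_{W(\hat u)+P}(\hat y).$$

(ii) If $\hat y$ is properly minimal, then

$$\mathrm{Min}_PDW(\hat u,\hat y)(v)=\mathrm{Min}_PDY(\hat u,\hat y)(v)=\Lambda v+\mathrm{Min}_PT.$$

(iii) If $\hat y$ is uniformly properly minimal, then $W$ is differentiable at $(\hat u,\hat y)$ with velocity $\Lambda$, and (4) holds. If $Y(\hat u)$ is also derivable at $\hat y$, then (2) is an equality.

**Proof.** (i) Write a point of $Y(u)+P$ as $a+d$, with $a\in Y(u)$ and $d\in P$. If this point is near $\hat y$ and $u$ is near $\hat u$, then $a$ is near $\hat y$ by Lemma 3.1. Apply (5) to $a$, add $d$, and use (7) and (6).

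(ii) We use only that $T\cap(-P)=\{0\}$. Let $z\in DY(\hat u,\hat y)(v)$, with corresponding sequences $h_j,v_j,z_j$. By (7), there are $d_j\in P$ such that

$$\hat y+h_j(z_j-d_j)\in W(\hat u+h_jv_j).$$

Lemma 3.1 gives $h_jd_j\to0$. Suppose that $\|d_j\|\to\infty$ and $d_j/\|d_j\|\to d$ along a subsequence. Using the step lengths $h_j\|d_j\|$, we find $-d\in DY(\hat u,\hat y)(0)=T$, which is impossible. Thus $d_j$ is bounded, and $z\in DW(\hat u,\hat y)(v)+P$.

Since $DW\subset DY$, the two derivative sets have the same sum with $P$. They therefore have the same minimal points. Now apply (6).

(iii) Fix $\epsilon>0$, and put $h=u-\hat u$ and $r=\epsilon\|h\|$. By Lemma 3.1, all points chosen below are as close to $\hat y$ as required, provided that $u$ is close to $\hat u$ and the initial point is close to $\hat y$.

First let $w\in W(u)$. Choose successively $b,a\in Y(\hat u)$ and $a'\in Y(u)$ such that

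$$\|b+\Lambda h-w\|\le r,\qquad a\leqq_Pb-\delta(b)e,\qquad\|a'-a-\Lambda h\|\le r.$$

Then $a'\leqq_Pw+(2r-\delta(b))e$. The minimality of $w$ forces $\delta(b)\le2r$. Take $w'\in W(\hat u)$ with $w'\leqq_Pb$. By (8), $\|w'-b\|\le2cr$, and so

$$\|w-\Lambda h-w'\|\le(1+2c)r.$$

Next let $b\in W(\hat u)$. Choose successively $b'\in Y(u)$, $w\in W(u)$, and $a\in Y(\hat u)$ such that

$$\|b'-b-\Lambda h\|\le r,\qquad w\leqq_Pb',\qquad\|a+\Lambda h-w\|\le r.$$

Then $\operatorname{dist}(b-a,P)\le2r$ and $\delta(b)=0$. By (8), $\|b+\Lambda h-w\|\le(1+2c)r$. Thus $W$ is differentiable, and (4) follows from (6).

Finally, (8) with $b=\hat y$ gives $T\cap(-P)=\{0\}$. Hence the proof of (ii) applies, and with (4) it yields $\mathrm{Min}_PT\subset T_{W(\hat u)}(\hat y)$. Conversely, let $z\in T_{W(\hat u)}(\hat y)$ and $z'\in T$, with $z'\leqq_Pz$. If $Y(\hat u)$ is derivable, both vectors can be realized with the same step lengths. Then (8) gives $\|z-z'\|\le c\operatorname{dist}(z-z',P)=0$. Therefore $T_{W(\hat u)}(\hat y)=\mathrm{Min}_PT$, and (2) is an equality. □

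Proper minimality alone does not give (4), even for $C^\infty$ data and almost every parameter.

**Example 3.1.** (The point $\hat y$ is properly minimal, but not uniformly.) Let $\psi\ge0$ be a $C^\infty$ function on $R$ whose zero set $C$ is nowhere dense and has positive measure. Let $P=R^2_+$ and

$$f(x,u)=(x,-\psi(u)x),\qquad 0\le x\le1.$$

For $\hat u\in C$, the set $W(\hat u)$ consists of the properly minimal point $0$. For $u\notin C$, we have $W(u)=Y(u)$. Taking $u_j\to\hat u$ outside $C$ and $h_j=|u_j-\hat u|^{1/2}$, we obtain $(1,0)\in DW(\hat u,0)(0)$. Thus (4) fails for every $\hat u\in C$.

## 4. Multiplier Matrices in Multiobjective Programming

We return to (1). The maps $f$ and $g$ are of class $C^k$ on $R^n\times U$, where $k\ge1$, and $g$ has finitely many components. Put

$$X(u)=\{x\mid g(x,u)\leqq0\},\qquad Y(u)=f(X(u),u),$$

$$\tilde X(u,y)=\{x\in X(u)\mid f(x,u)=y\}.$$

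Let $J=J(x,u)$ be the set of active indices, and let $g_J$ be the corresponding part of $g$.

**Assumption 4.1**

(i) The map $X$ is locally bounded on $U$.

(ii) For $u\in U$ and $x\in X(u)$, the matrix $(\nabla_xg_J,\nabla_ug_J)$ has independent rows.

By (i), $Y$ meets the requirements of Section 3. Condition (ii) always holds for constraints of the form $g(x)\leqq u$.

Let $L(x,u,\mu,\lambda)=\langle\mu,f(x,u)\rangle+\langle\lambda,g(x,u)\rangle$. A *multiplier* at $(x,u)$ is a pair $(\mu,\lambda)$ such that $\nabla_xL=0$ and $\lambda$ vanishes outside $J$. We impose no sign conditions, so all Kuhn–Tucker and Fritz John multipliers are included.

**Definition 4.1.** A $p\times m$ matrix $\Lambda$ is a *multiplier matrix* at $(u,y)\in\operatorname{graph}Y$ if

$$\Lambda^T\mu=\nabla_uL(x,u,\mu,\lambda) \tag{9}$$

for every $x\in\tilde X(u,y)$ and every multiplier $(\mu,\lambda)$ at $(x,u)$.

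For fixed $u$, define

$$A_x(v)=\{\nabla_xf\,\xi+\nabla_uf\,v\mid\xi\in R^n,\ \nabla_xg_J\,\xi+\nabla_ug_J\,v=0\},$$

with derivatives taken at $(x,u)$. The graph of $A_x$ is a linear subspace. A linear system is solvable exactly when its right-hand side is orthogonal to the left kernel of its matrix. Hence Definition 4.1 is equivalent to

$$\Lambda v\in A_x(v),\qquad\text{for all }v\in R^m\text{ and }x\in\tilde X(u,y). \tag{10}$$

**Proposition 4.1.** Under Assumption 4.1, if $\Lambda$ is a multiplier matrix at $(\hat u,\hat y)$, then $Y$ is strictly differentiable there with velocity $\Lambda$.

**Proof.** Let $(\alpha,\beta)$ be a regular normal to graph $Y$ at a point $(u,y)$, and let $x\in\tilde X(u,y)$. By Assumption 4.1(ii), every $(\xi,v)\in\ker(\nabla_xg_J,\nabla_ug_J)$ is tangent to $\{g\leqq0\}$. Hence the subspace graph $A_x$ lies in $T_{\operatorname{graph}Y}(u,y)$, and it is orthogonal to $(\alpha,\beta)$. It follows that some $\lambda$ supported in $J$ satisfies

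$$\nabla_xL(x,u,-\beta,\lambda)=0,\qquad\nabla_uL(x,u,-\beta,\lambda)=\alpha. \tag{11}$$

Now take a convergent sequence of regular normals at points tending to $(\hat u,\hat y)$. By Assumption 4.1(i), a subsequence of the corresponding decisions converges to some $\hat x\in\tilde X(\hat u,\hat y)$. Their active sets are eventually contained in $J(\hat x,\hat u)$, so the vectors $\lambda$ are bounded by Assumption 4.1(ii). Thus (11) passes to the limit.

By (9), every limiting normal at $(\hat u,\hat y)$ satisfies $\alpha=-\Lambda^T\beta$. Proposition 2.2 applies. □

**Example 4.1.** (Two decisions have the same value.) Let $X(u)=[-1,1]\cup[3,5]$ and $P=R^2_+$. Let $f=(x,-2x)$ near the first interval and $f=(x-4,\,u-x+4)$ near the second. At $\hat u=0$, the frontier has a corner at $\hat y=0$, attained by $x=0$ and $x=4$. Equation (9) reads

$$2\Lambda_1+\Lambda_2=0,\qquad\Lambda_1+\Lambda_2=1.$$

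Its solution $\Lambda=(-1,2)^T$ is the velocity of the corner. It differs from $\nabla_uf$ at both decisions.

If instead $f=(0,0)$ near the first interval and $f=(u,-u)$ near the second, then two minimal points collide at $\hat u=0$. No multiplier matrix exists there, and (4) fails.

## 5. Sensitivity for Almost Every Parameter

We now bound the set of parameters at which such collisions occur. Assumption 4.1 is in force throughout this section. The first lemma, of Helly type, is the source of the number (3).

**Lemma 5.1.** Suppose that there is no multiplier matrix at $(u,y)$. Then there are $v\in R^m$ and finitely many points $x_1,\dots,x_s\in\tilde X(u,y)$ such that, with $A_i=A_{x_i}$,

$$A_1(v)\cap\dots\cap A_s(v)=\varnothing. \tag{12}$$

Choose $v$ and the points so that $s$ is least, and suppose that $s\ge2$. Put $J_i=J(x_i,u)$ and $\tau=\dim\bigcap_iA_i(0)$. Then each $\nabla_xg_{J_i}(x_i,u)$ is surjective, $s\le p+1$, and

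$$\dim A_i(0)\ge s-2+\tau,\qquad i=1,\dots,s. \tag{13}$$

**Proof.** If $\bigcap_xA_x(v)$ were nonempty for each coordinate vector $v$, we could choose the columns of $\Lambda$ in these intersections and obtain (10). Hence some such intersection is empty. Each $A_x(v)$ is empty or an affine subspace, so a finite subfamily already has empty intersection.

Let $s\ge2$ be least. Then $A_i(v')\ne\varnothing$ for every $v'$, so the range of $\nabla_ug_{J_i}$ lies in that of $\nabla_xg_{J_i}$. Surjectivity follows from Assumption 4.1(ii).

By the minimality of $s$, there are points

$$a_j\in\bigcap_{i\ne j}A_i(v),\qquad a_j\notin A_j(v),\qquad j=1,\dots,s. \tag{14}$$

Let $V=\bigcap_iA_i(0)$. The affine space $A_j(v)$ is invariant under translation by $V$. It contains every $a_i$ with $i\ne j$, but not $a_j$. Thus the images of $a_1,\dots,a_s$ in $R^p/V$ are affinely independent, and $s\le p+1$. Each $A_i(v)$ contains $s-1$ of these points and is a translate of $A_i(0)$. This gives (13). □

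Let $\mathcal H^a$ denote $a$-dimensional Hausdorff measure. We use Federer's form of Sard's theorem (Ref. 19, Theorem 3.4.3). Let $\pi$ be a $C^k$ map from an open subset of $R^d$ into a Euclidean space, and let $0\le r<d$ be an integer. Then the image of $\{\operatorname{rank}\nabla\pi\le r\}$ is $\mathcal H^{r+(d-r)/k}$-null.

**Lemma 5.2.** Let $\Psi(u,w)$ be a $C^k$ map, defined for $u\in U$ and $w$ in a Euclidean space, with values in a Euclidean space. Let $\kappa\ge1$. The set of $u$ for which some $w$ satisfies

$$\Psi(u,w)=0,\qquad\dim\ker\nabla_w\Psi\le\kappa,\qquad\operatorname{range}\nabla_u\Psi\not\subset\operatorname{range}\nabla_w\Psi$$

is $\mathcal H^{m-1+\kappa/k}$-null.

**Proof.** At such a point, choose a maximal set $I$ of components of $\Psi$ with independent gradients. The points at which these components vanish and have independent gradients form a $C^k$ manifold $M_I$, of dimension $d$, say. Its tangent space at $(u,w)$ is $\ker\nabla\Psi(u,w)$.

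Consequently, the projection of $M_I$ to the $u$-space has rank $r\le m-1$ at this point, and $d-r\le\kappa$. If $d>r$, apply Federer's theorem in countably many charts. If $d=r$, the whole image of $M_I$ has dimension at most $m-1$. There are only finitely many pairs $(I,r)$. □

The case $s=p+1$ will be handled by minimality instead of smoothness. For this we need a variant of the standard cone criterion for rectifiability.

**Lemma 5.3.** Let $\Gamma\subset R^d$ and $1\le l\le d$. Consider the points $w\in\Gamma$ such that $T_\Gamma(w)\subset\{z\mid Mz\leqq0\}$ for some $l\times d$ matrix $M$ of rank $l$. They form a countable union of Lipschitz images of subsets of $R^{d-l}$.

**Proof.** Given $w$ and $M$, choose a rational $\sigma>0$ and a rational matrix $M'$ of rank $l$ such that

$$\|M'z\|\ge2\sigma\operatorname{dist}(z,\ker M'),\qquad\text{for all }z,$$

and such that the rows of $M'$ are within $\sigma/(2\sqrt l)$ of those of $M$. By the hypothesis, there is a rational $r>0$ with the following property. For $w'\in\Gamma$ with $\|w'-w\|<r$, every component of $M'(w'-w)$ is at most $\sigma\|w'-w\|/\sqrt l$.

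Suppose that two points $w,w'$ at distance less than $r$ have the same data $(\sigma,M',r)$. Using the property at both points gives $\|M'(w'-w)\|\le\sigma\|w'-w\|$, and hence

$$\operatorname{dist}(w'-w,\ker M')\le\|w'-w\|/2.$$

Split the points with given data into countably many sets of diameter less than $r$. On each of them, the orthogonal projection to $\ker M'$ has a Lipschitz inverse. □

**Theorem 5.1.** Let $f$ and $g$ be of class $C^k$, $k\ge1$, and let Assumption 4.1 hold. Let $\Sigma$ be the set of $u\in U$ such that, for some $y\in W(u)$, there is no multiplier matrix at $(u,y)$. Then

$$\mathcal H^{m-1+K/k}(\Sigma)=0. \tag{15}$$

In particular, $\Sigma$ is Lebesgue null if $k\ge K$, and it has dimension at most $m-1$ for $C^\infty$ data. For every $\hat u\in U\setminus\Sigma$, every $\hat y\in W(\hat u)$, and every multiplier matrix $\Lambda$ at $(\hat u,\hat y)$, statements (i)–(iii) of Theorem 3.1 hold.

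**Proof.** The last assertion follows from Proposition 4.1. To prove (15), let $u\in\Sigma$, take a corresponding $y\in W(u)$, and choose $v,x_1,\dots,x_s$ as in Lemma 5.1, with $s$ least. There are finitely many possibilities for $s$ and the active sets $J_i$, so we may treat each separately.

*Case 1: $s=1$.* Apply Lemma 5.2 to $\Psi(u,x)=g_{J_1}(x,u)$. The range condition holds because $A_1(v)$ is empty. The kernel has dimension at most $n\le K-1$.

*Case 2: $2\le s\le p$.* Let $w=(x_1,\dots,x_s)$, and let $\Psi(u,w)$ have the components

$$g_{J_i}(x_i,u),\quad 1\le i\le s,\qquad\text{and}\qquad f(x_i,u)-f(x_1,u),\quad2\le i\le s.$$

Then $\Psi=0$ at the chosen point. By (12), $\nabla_u\Psi\,v$ is not in the range of $\nabla_w\Psi$.

The kernel of $\nabla_w\Psi$ consists of the tuples $(\xi_1,\dots,\xi_s)$ such that $\xi_i\in\ker\nabla_xg_{J_i}(x_i,u)$ and all the vectors $\nabla_xf(x_i,u)\xi_i$ coincide. Their common value ranges over $\bigcap_iA_i(0)$. By (13),

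$$\begin{aligned}\dim\ker\nabla_w\Psi&=\tau+\sum_{i=1}^s\bigl(n-|J_i|-\dim A_i(0)\bigr)\\&\le s(n+2-s)-(s-1)\tau-\sum_{i=1}^s|J_i|\le K.\end{aligned} \tag{16}$$

Lemma 5.2 applies with $\kappa=K$.

*Case 3: $s=p+1$.* By (13) and (14), each $A_i(0)$ has dimension $p-1$. Since $A_i$ has nonempty values, its graph is a hyperplane in $R^{m+p}$. Let $\nu_i\ne0$ be a normal to it. By (14), $\langle\nu_i,(v,a_j)\rangle$ vanishes exactly when $i\ne j$. Hence $\nu_1,\dots,\nu_{p+1}$ are independent.

We claim that, if $z\in A_i(v')$, $h_j\downarrow0$, and $v_j\to v'$, then there are $z_j\to z$ such that

$$y+h_jz_j\in Y(u+h_jv_j),\qquad\text{for large }j. \tag{17}$$

Indeed, let $\xi$ correspond to $z$ in the definition of $A_i(v')$. Then $g_{J_i}(x_i+h_j\xi,u+h_jv_j)=o(h_j)$. Since $\nabla_xg_{J_i}$ is surjective, the implicit function theorem removes this error by a correction of size $o(h_j)$ in $x$. The other constraints remain inactive, and the claim follows.

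Since $y$ is minimal, (17) shows that $-e\notin A_i(0)$. We may therefore normalize $\nu_i$ by $\langle\nu_i,(0,e)\rangle=1$.

Let $(v',z')\in T_{\operatorname{graph}W}(u,y)$, realized by points $y+h_jz_j'\in W(u+h_jv_j)$. Put $t=\langle\nu_i,(v',z')\rangle$, so that $z=z'-te\in A_i(v')$. If $t>0$, the feasible points in (17) strictly dominate $y+h_jz'_j$ for large $j$, which is impossible. Hence $T_{\operatorname{graph}W}(u,y)$ lies in each of the half-spaces $\langle\nu_i,\cdot\rangle\le0$.

By Lemma 5.3, with $d=m+p$ and $l=p+1$, the pairs $(u,y)$ arising in this case form a set of dimension at most $m-1$. The same is true of its projection to the $u$-space. □

We state separately the result for the programs of Ref. 1, Section 5.

**Corollary 5.1.** Let $W(u)=\mathrm{Min}_P\{f(x)\mid g(x)\leqq u\}$, where $f$ and $g$ are of class $C^{K-1}$ and the feasible sets are locally bounded on $U$. For almost every $\hat u\in U$ and every $\hat y\in W(\hat u)$, there is a matrix $\Lambda$ such that

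$$\Lambda^T\mu=-\lambda$$

for all multipliers of all decisions in $\tilde X(\hat u,\hat y)$. Statements (i)–(iii) of Theorem 3.1 hold with this matrix.

**Proof.** Assumption 4.1(ii) is automatic, and $\nabla_uL=-\lambda$. If all $J_i$ were empty, every $A_i(v)$ would contain $0$, contrary to (12). Thus the bound (16) improves to $K-1$, which is also the bound in Case 1. □

**Remark 5.1.** Suppose that $p=1$ and that the active constraint gradients are independent with respect to $x$. Then only Case 3 occurs, and $C^1$ data suffice. The need for higher derivatives in Case 2 is specific to several objectives.

## 6. Sharpness of the Smoothness Assumption

We show that neither the condition $k\ge K$ nor the exponent in (15) can be improved. What fails in the examples is formula (4) itself, for every choice of $\Lambda$.

Let $p\ge2$. Since $2n\ge n+1$, the maximum in (3) is attained at some $s\ge2$. Put $d=n+2-s\ge1$, so that $K=sd$. Fix integers $k\ge1$ and $q\ge2$, and define

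$$\rho=\min\{q^{-K},(3q)^{-k}\},\qquad C_0=\Bigl\{\sum_{r\ge0}j_r\rho^r\Bigm| j_r\in\{0,\dots,q^d-1\}\Bigr\}.$$

Let $I$ be the convex hull of $C_0$, and put $I'=I+[-1,1]$. The length of $\rho I$ is at most $(q^d-1)/(q^K-1)<1$. Hence the intervals $j+\rho I$, $0\le j<q^d$, are disjoint, and $C_0$ is a self-similar Cantor set.

In particular, $C_0$ is porous: for some $\sigma>0$, every sufficiently short interval contains a subinterval of relative length $\sigma$ that misses $C_0$. Indeed, either its middle third misses $C_0$, or it contains an interval of the Cantor construction of comparable length, together with the gaps of that interval.

**Lemma 6.1.** There is a $C^k$ map $\Phi=(\phi,\psi):R^d\to R^2$ with compact support such that $\psi\ge\operatorname{dist}(\phi,C_0)$ and the image of $\Phi$ contains the graph of $\operatorname{dist}(\cdot,C_0)$ over $I'$.

**Proof.** Let $G=\{(t,\tau)\mid t\in I,\ \tau\ge\operatorname{dist}(t,C_0)\}$. The maps

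$$S_j(t,\tau)=(j+\rho t,\rho\tau),\qquad 0\le j<q^d,$$

send $G$ into itself, and likewise its lower boundary. In the interior of $Q=[0,1]^d$, choose $q^d$ disjoint closed cubes $Q_j$ of side $1/(2q)$, with edges parallel to the axes. Let $R_j$ be the homothety of $Q$ onto $Q_j$.

Take a polygonal path in $G$ that starts at $0$, visits every point $(j,0)$, and covers the lower boundary of $G$ over the gaps between the intervals $j+\rho I$. Parametrize it by a $C^\infty$ map $\gamma$ on $[0,1]$, with all derivatives zero at the corners and endpoints. Choose a $C^\infty$ function $\beta$ from $R^d$ onto $[0,1]$, supported in the interior of $Q$, such that $\Phi_0=\gamma\circ\beta$ equals $(j,0)$ on $Q_j$.

Consider the operator

$$\Phi\mapsto\Phi_0+\rho\sum_j\Phi\circ R_j^{-1}$$

on the complete space of $G$-valued $C^k$ maps that vanish outside $Q$. The new map equals $S_j\circ\Phi\circ R_j^{-1}$ on $Q_j$ and $\Phi_0$ elsewhere, so it belongs to the same space. The terms of the sum over $j$ have disjoint supports. The operator is therefore a contraction in the $C^k$ norm, with constant $\rho(2q)^k<1$.

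Its fixed point $\Phi$ agrees with $\Phi_0$ outside the interiors of the $Q_j$. Hence $\Phi(Q)$ contains the whole path. Moreover, $\Phi(Q)\supset S_j\Phi(Q)$ for each $j$. Thus $\Phi(Q)$ contains the graph of the distance function over every gap of $C_0$. Being compact, it contains the graph over $I$.

The two remaining segments, over $I'\setminus I$, are covered by adding one more map of the form $\gamma\circ\beta$. We take its support away from $Q$ and its path in the epigraph of the distance function. □

**Theorem 6.1.** Let $n,m,k\ge1$ and $p\ge2$, and let $P\subset R^p$ be any pointed closed convex cone with nonempty interior. There are a $C^k$ problem (1) satisfying Assumption 4.1 and a compact set $C\subset R$ with the following properties.

(i) The feasible set does not depend on $u$, and $f$ is affine in $u$.

(ii) Whenever $\hat u_1\in C$, there is a uniformly properly minimal point $\hat y\in W(\hat u)$ such that, for every $v$ with $v_1\ne0$, the set $DW(\hat u,\hat y)(v)$ is not a translate of $T_{W(\hat u)}(\hat y)$.

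(iii) If $k<K$, then $C$ is an interval of positive length. If $k\ge K$, the problem can be chosen so that the Hausdorff dimension of $C$ is as close to $K/k$ as desired.

**Proof.** The problem will depend only on $u_1$, so we take $m=1$.

*Step 1: The parameter set.* Put

$$C=\sum_{i=1}^sq^{(i-1)d}C_0=\Bigl\{\sum_{r\ge0}j_r\rho^r\Bigm| j_r\in\{0,\dots,q^K-1\}\Bigr\}.$$

If $k<K$, take $q\ge3^k$. Then $\rho=q^{-K}$ and $C=[0,q^K]$. If $k\ge K$, then $C$ is a self-similar Cantor set of dimension $K\log q/(k\log 3q)$, which tends to $K/k$ as $q\to\infty$. This proves (iii).

*Step 2: The frontier.* Choose a linear functional that is positive on $P\setminus\{0\}$, and a subspace of dimension $s-1$ in its kernel. Identify this subspace with $R^{s-1}$, and write $(z,\tau)$ for $z+\tau e$. For small $c_0>0$, the closed cone

$$H=\{(z,\tau)\mid\tau\le c_0\|z\|\}$$

meets $P$ only at $0$. By compactness, there is a constant $c'$ such that

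$$\|w\|\le c'\operatorname{dist}(w,P),\qquad\text{for all } w\in H. \tag{18}$$

Define linear functions $\ell_i(u,z)=z_i$ for $i<s$, and define $\ell_s$ by

$$\sum_{i=1}^sq^{(i-1)d}\ell_i(u,z)=u. \tag{19}$$

They form a coordinate system on the $(u,z)$-space, and none of the functions $\ell_i(0,\cdot)$ is zero. Put

$$\theta(u,z)=\eta\min_i\operatorname{dist}(\ell_i(u,z),C_0),\qquad\Omega=\{(u,z)\mid\ell_i(u,z)\in I'\text{ for all }i\}.$$

Here $\eta>0$ is so small that $\theta(u,\cdot)$ has Lipschitz constant at most $c_0$. The set $\Omega$ is compact.

*Step 3: The program.* For each $i$, choose a linear map $Z_i(t,\zeta,u)$, with $t\in R$ and $\zeta\in R^{s-2}$, such that $Z_i(\cdot,\cdot,u)$ is a bijection onto $R^{s-1}$ and $\ell_i(u,Z_i(t,\zeta,u))=t$. For $x=(\xi,\zeta)\in R^d\times R^{s-2}=R^n$, put

$$F_i(x,u)=\bigl(Z_i(\phi(\xi),\zeta,u),\ \eta\psi(\xi)\bigr).$$

By Lemma 6.1, the values of $F_i(\cdot,u)$ lie on or above the graph of $\theta(u,\cdot)$. If $(u,z)\in\Omega$ and $i$ attains the minimum defining $\theta(u,z)$, then $(z,\theta(u,z))=F_i(x,u)$ for some $x$. We can take $\|x\|<r_0$, with $r_0$ independent of $(u,z)$.

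Choose $s$ disjoint closed balls of radius $r_0$, with centers $c_1,\dots,c_s$. Their union is defined by the constraint

$$g(x)=\prod_{i=1}^s(\|x-c_i\|^2-r_0^2)\le0,$$

whose gradient is nonzero where it is active. Using cutoff functions of $x$, define $f$ so that $f(x,u)=F_i(x-c_i,u)$ near the $i$th ball. Then (i) and Assumption 4.1 hold, and

$$Y(u)\subset\{(z,\tau)\mid\tau\ge\theta(u,z)\},\qquad(z,\theta(u,z))\in Y(u)\ \text{ for }(u,z)\in\Omega. \tag{20}$$

Since $H\cap P=\{0\}$, a point $(z,\tau)$ dominated by a different point of $Y(u)$ lies strictly above the graph of $\theta(u,\cdot)$. Hence, over $\Omega$, the graph of $W$ is exactly the graph of $\theta$. For the same reason, the height $\delta$ of a feasible point $(z,\tau)$ over $\Omega$ is $\tau-\theta(u,z)$.

Differences of points on the graph of $\theta(u,\cdot)$ belong to $H$. By (18) and Lemma 3.2, every minimal point over the interior of $\Omega$ is uniformly properly minimal.

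*Step 4: The derivative.* Let $\hat u=\sum_iq^{(i-1)d}t_i$, with $t_i\in C_0$. Put $\hat z=(t_1,\dots,t_{s-1})$ and $\hat y=(\hat z,0)$. Then $\ell_i(\hat u,\hat z)=t_i$ for all $i$, so $(\hat u,\hat z)$ is interior to $\Omega$.

Since $\theta$ is Lipschitz, $DW(\hat u,\hat y)(v)$ consists of the pairs $(z,\tau)$ such that $\tau$ is a cluster value, as $h\downarrow0$, of

$$(\eta/h)\min_i\operatorname{dist}(t_i+h\ell_i(v,z),C_0). \tag{21}$$

The same description, with $v=0$, gives $T_{W(\hat u)}(\hat y)$.

If some $\ell_i(v,z)$ is zero, then (21) vanishes identically. Otherwise, apply porosity $s$ times in succession. For small $r$, we find a subinterval of $[r,2r]$ of length $\sigma^sr$ on which $t_i+h\ell_i(v,z)\notin C_0$ for all $i$. At its midpoint, (21) is at least $\eta\sigma^s\min_i|\ell_i(v,z)|/4$. Thus (21), which is bounded, has a positive cluster value.

The set of $z$ for which $0$ is the only cluster value is therefore the union of hyperplanes

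$$E_v=\bigcup_{i=1}^s\{z\mid\ell_i(v,z)=0\}.$$

Suppose that $DW(\hat u,\hat y)(v)=(a,\tau_0)+DW(\hat u,\hat y)(0)$. The least value of $\tau$ on each of the two derivative sets is $0$. Hence $\tau_0=0$ and $E_v=a+E_0$. Each hyperplane of $E_v$ then lies in a finite union of hyperplanes through $a$, and so it passes through $a$. Thus $\ell_i(v,a)=0$ for all $i$, and (19) gives $v=0$. This proves (ii). □

Nearly as much smoothness is needed when only the right-hand sides are perturbed.

**Corollary 6.1.** Let $n,p\ge2$ and $1\le k<K(n-1,p)$. There is a $C^k$ program of the form considered in Corollary 5.1, with $n$ variables and three constraints, for which the following holds. For every $\hat u$ in a nonempty open set, there is a uniformly properly minimal point at which no matrix $\Lambda$ satisfies (4).

**Proof.** Take the preceding example with $n-1$ variables. Introduce one more variable $t$, and minimize $f(x,t)-Mte$ subject to

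$$t\le u_1,\qquad-t\le u_2,\qquad g(x)\le u_3.$$

Choose $M$ so that $\theta(t,z)-Mt$ is nonincreasing in $t$. For $u_1$ interior to $C$, $u_2>0$, and small $u_3>0$, the relations (20) hold with $\theta(u_1,z)-Mu_1$ in place of $\theta(u,z)$, the second one for $(u_1,z)\in\Omega$. The rest of the proof is unchanged, except that the derivative sets are translated by $-Mv_1e$. □

## 7. Conclusions

Under Assumption 4.1, data of class $C^K$ admit a multiplier matrix at every minimal point, for almost every parameter (Theorem 5.1). This matrix is the velocity of $W+P$ at every minimal point, and of $W$ at every uniformly properly minimal point. At points of the latter kind it gives the exact derivative formula and local Lipschitz estimates sought in Ref. 1. Where the nominal set is also derivable, it gives the converse of (2). Example 3.1 shows that the trade-off condition cannot be replaced by proper minimality. Theorem 6.1 shows that, for $p\ge2$, both the order $K$ and the dimension bound $m-1+K/k$, $k\ge K$, are sharp.

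One gap remains. For the subclass in which only right-hand sides are perturbed, and for $n,p\ge2$, the least sufficient order of smoothness lies between $K(n-1,p)$ and $K(n,p)-1$. We have not determined its exact value.
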